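# On the limits of comparing images by the distance between denoised surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Two noisy images are often compared by denoising each one and computing the $\mathcal L^2$-distance between the results. We determine how sensitive this comparison can be when the denoiser must reconstruct at the minimax rate. We assume a common regular grid of $n$ points in dimension $d$, Gaussian errors, and a periodic Sobolev ball of order $\beta>d/2$. One arbitrary, possibly randomized rule is applied to each image separately. The critical value is a constant or, more generously, the smaller of the null quantiles at the two true surfaces.

If the error probabilities are to vanish, the best separation rate is $n^{-\beta(4\beta+3d)/\{2(2\beta+d)^2\}}$, which is polynomially slower than the minimax testing rate. Between these two rates, the best error probability for denoisers with risk at most $A$ times the squared estimation rate is of order $A^{-1-d/(2\beta)}$ for large $A$, up to a factor $\log^3A$. If the denoiser must obey an oracle inequality with a specified remainder, the best rate with ideal critical values is $n^{-3\beta/(6\beta+2d)}$.

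**Keywords:** images; regression surfaces; denoising; plug-in test; minimax lower bound; undersmoothing; strong data processing inequality

## 1. Introduction

In medical imaging a fitted surface often serves two purposes. It is shown to the clinician as the denoised image, and its distance from another fitted surface is used to decide whether anything has changed. Wang and Ye (2010) formalized this practice. They smooth each image by local regression, take the integrated squared difference of the fits as test statistic, and choose the bandwidth by the corrected Akaike criterion of Hurvich et al. (1998), which is designed for reconstruction. One may ask how much the test could gain if local regression were replaced by the best possible denoiser.

Tests of this form go back to Härdle and Mammen (1993) and, for comparing curves, to Dette and Neumeyer (2001). Bowman (2006) proposed a related test for surfaces. For functions of smoothness $\beta$ in dimension $d$, the minimax rates of estimation and of testing are
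$$r_n=n^{-\beta/(2\beta+d)},\qquad t_n=n^{-2\beta/(4\beta+d)};$$
see Tsybakov (2009) and Ingster and Suslina (2003). It is well known that a kernel smoother needs a smaller bandwidth for the second rate than for the first. Goldstein and Messer (1992) used undersmoothing for plug-in estimation of functionals. Gerber et al. (2024) showed that a particular distance, nearly optimal for density estimation, is suboptimal for two-sample testing. These results concern specific procedures.

The closest results we know for arbitrary estimators are those of Bickel and Ritov (2003) and Derumigny and Schmidt-Hieber (2023). The former ask when a rate-optimal estimator can be plugged efficiently into many functionals. The latter prove that no estimator escapes the bias–variance trade-off. Neither treats the distance between two separately computed estimates. The second image matters here. With a single image one can set the estimate equal to the hypothesized surface whenever an optimal test accepts, but with two images the denoiser does not know what it will be compared with.

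In this paper we show that the conflict between reconstruction and comparison affects every denoiser that is applied to both images separately, under the model and calibration of Section 2. The best rate for consistent comparison is
$$\rho_n=n^{-\frac{\beta(4\beta+3d)}{2(2\beta+d)^2}},\qquad t_n\ll\rho_n\ll r_n .$$
To our knowledge, neither this rate nor a lower bound of this kind has appeared before. Section 2 gives the model and the theorems. Section 3 constructs three denoisers that attain the bounds, and Section 4 contains closing remarks. The lower bounds are proved in the Appendix.

## 2. Testing the equality of denoised images

### 2.1. Surface model and denoisers

Let $S=[0,1]^d$, and let $\mathbf X_1,\dots,\mathbf X_n$ be the grid $\{0,1/\nu,\dots,(\nu-1)/\nu\}^d$, so that $n=\nu^d$. Images correspond to $d=2$. We observe
$$Y_{ij}=m_i(\mathbf X_j)+\sigma_i(\mathbf X_j)\varepsilon_{ij},\qquad i=1,2,\quad j=1,\dots,n,\tag{2.1}$$
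with independent errors of mean zero and variance one. Except in Proposition 3.1, we take $\sigma_i\equiv1$ and standard normal errors. A lower bound for this case also holds in any heteroscedastic model that contains it.

List $\mathbb Z^d$ as $l_1,l_2,\dots$ in order of nondecreasing maximum norm, and put
$$\varphi_u(\mathbf x)=\cos(2\pi l_u^T\mathbf x)+\sin(2\pi l_u^T\mathbf x).$$
These functions form an orthonormal basis of $\mathcal L^2(S)$, whose norm we denote by $\|\cdot\|$. Functions whose frequencies are distinct modulo $\nu$ are also orthonormal for the average over the grid. For large $n$ this includes all $\varphi_u$ with $u\le n/2$. Hence the empirical coefficients
$$y_{iu}=n^{-1/2}\sum_jY_{ij}\varphi_u(\mathbf X_j),\qquad u\le n/2,$$
are independent normal variables of variance one.

Fix $\beta>d/2$ and $Q>0$, and write $\gamma=\beta/d$. Both surfaces belong to the periodic Sobolev ball
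$$\mathcal W=\Big\{m=\sum_u\theta_u\varphi_u:\ \sum_uu^{2\gamma}\theta_u^2\le Q^2\Big\}.$$
Positive constants $c,C$ depend only on $(\beta,d,Q)$ and may change from line to line. Subscripts such as $A$ or $B$ indicate further dependence.

A *denoiser* is any Borel map $F:\mathbb R^n\times[0,1]\to\mathcal L^2(S)$. Its second argument is a uniform random seed, drawn independently for each image. It may depend on $n,\beta,d$ and $Q$. We write $\hat m_i$ for the result of applying $F$ to image $i$. The denoiser is *$A$-minimax* if
$$\sup_{m\in\mathcal W}E_m\|\hat m-m\|^2\le Ar_n^2.\tag{2.2}$$

### 2.2. Comparing denoised surfaces

We test $H_0:m_1=m_2$ by
$$T=\int_S[\hat m_1(\mathbf x)-\hat m_2(\mathbf x)]^2\,d\mathbf x.$$
This is the statistic of Wang and Ye (2010), with unit weight function and an arbitrary denoiser.

**Definition 2.1.** A denoiser is *$(\rho,\alpha)$-separating* if there is a function $q:\mathcal W\to\mathbb R$ such that
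$$P_{m,m}\{T>q(m)\}\le\alpha\quad\text{for all }m\in\mathcal W,\tag{2.3}$$
$$P_{m_1,m_2}\{T\le q(m_1)\wedge q(m_2)\}\le\alpha\quad\text{for all }m_1,m_2\in\mathcal W\text{ with }\|m_1-m_2\|\ge\rho.\tag{2.4}$$

A constant $q$ gives an ordinary test. A general $q$ allows the statistician to know the exact null quantile of $T$ at each true surface and to use the smaller one. This freedom strengthens the lower bounds.

**Theorem 2.1.** *In the Gaussian model of Section 2.1, there is a constant $A_0$ such that the following statements hold for all sufficiently large $n$, depending on $A$.*

i. *Let $A\ge1$. No $A$-minimax denoiser is $(c_A\rho_n,\alpha)$-separating with*
$$\alpha\le\frac{c\,A^{-1-d/(2\beta)}}{\log^3(2A)}.$$

ii. *There is a linear $A_0$-minimax denoiser that is $(M\rho_n,CM^{-2})$-separating, with constant $q$, for every $M\ge C$.*

iii. *Let $A\ge A_0$. There is a randomized $A$-minimax denoiser that is $(C_At_n,\ CA^{-1-d/(2\beta)})$-separating, with constant $q$.*

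By (i) and (ii), $\rho_n$ is the exact rate for consistent comparison with a rate-optimal denoiser. Parts (i) and (iii) describe the separations $t_n\ll\rho\ll\rho_n$, at which unrestricted tests are consistent. There the best error probability of $T$ stays bounded away from zero. Its order is $A^{-1-d/(2\beta)}$, up to the logarithmic factor.

The proof of (i) sets two facts against each other. An accurate denoiser must respond to the noise in $k\asymp nr_n^2$ low frequencies, and this forces $nT$ to fluctuate on the scale $\sqrt k$. On the other hand, $nT$ can be computed to that precision from one image and a noisy summary of the other, and the summary carries only $O(k)$ units of information. This is too little to detect that the images share fine detail if the signal-to-noise ratio per coefficient is a small multiple of $k^{-1/2}$. The largest such detail allowed by $\mathcal W$ has norm of order $\rho_n$.

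**Remark 2.1.** Some restriction on critical values is necessary, since every test can be written as $T>\hat q$ with a data-dependent $\hat q$. The lower bound does cover a $\hat q$ that tracks some function $q$. Suppose that $\hat q\le q(m)$ under the null and $\hat q\ge q(m_1)\wedge q(m_2)$ under the alternatives, each with probability at least $1-\alpha'$. If the test has errors at most $\alpha''$, then (2.3) and (2.4) hold with $\alpha=\alpha'+\alpha''$. We do not claim that a bootstrap critical value has this property for every denoiser.

### 2.3. Data-driven smoothing

Criteria of Akaike type aim at more than (2.2). They try to match the best amount of smoothing for the image at hand. Put
$$\tilde\rho_n=n^{-3\beta/(6\beta+2d)}.$$
We call a denoiser *$A$-adaptive* if, for every $m=\sum_u\theta_u\varphi_u\in\mathcal W$,
$$E_m\|\hat m-m\|^2\le A\min_{h\ge1}\Big(\frac hn+\sum_{u>h}\theta_u^2\Big)+A\tilde\rho_n^2.\tag{2.5}$$
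The remainder exceeds the customary one, a power of $\log n$ divided by $n$. The lower bound below therefore applies to oracle inequalities of that form as well.

**Theorem 2.2.** *In the Gaussian model of Section 2.1, there is a constant $A_0$ such that the following statements hold for all sufficiently large $n$, depending on $A$.*

i. *Let $A\ge1$. No $A$-adaptive denoiser is $(c_A\tilde\rho_n,\alpha)$-separating with $\alpha\le c/\{A\log^3(2A)\}$.*

ii. *There is a nonrandomized $A_0$-adaptive denoiser that is $(M\tilde\rho_n,CM^{-2})$-separating for every $M\ge C$. Here $q$ depends on the true surface.*

Adaptation thus costs a further power of $n$. For $d=\beta=2$ the four rates are
$$t_n=n^{-2/5}\ \ll\ \rho_n=n^{-7/18}\ \ll\ \tilde\rho_n=n^{-3/8}\ \ll\ r_n=n^{-1/3}.$$

## 3. Examples attaining the bounds

We first record the effect of discretization. For $f=\sum_u\theta_u\varphi_u\in2\mathcal W$, let $\tilde\theta_u=n^{-1}\sum_jf(\mathbf X_j)\varphi_u(\mathbf X_j)$. Indexing by frequency, $\tilde\theta_l=\sum_{p\in\mathbb Z^d}\theta_{l+\nu p}$. For $l\in(-\nu/2,\nu/2]^d$ we have $|l+\nu p|_\infty\ge\nu|p|_\infty/2$. Since $2\beta>d$, the Cauchy–Schwarz inequality gives
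$$\sum_{l\in(-\nu/2,\nu/2]^d}(\tilde\theta_l-\theta_l)^2\le Cn^{-2\gamma}.\tag{3.1}$$
Also $\sum_{u>K}\theta_u^2\le4Q^2K^{-2\gamma}$. Therefore, if $K\le n/2$ and $\|f\|\ge CK^{-\gamma}$,
$$\sum_{u\le K}\tilde\theta_u^2\ge\tfrac14\|f\|^2,\qquad \frac1n\sum_jf(\mathbf X_j)^2\le4\|f\|^2.\tag{3.2}$$
Below, $\Delta=m_1-m_2$, its grid coefficients are $\tilde\Delta_u$, and $|\cdot|$ is the Euclidean norm.

### 3.1. A linear smoother with two bandwidths

The first example adds a faint copy of an undersmoothed image to an ordinary fit.

**Algorithm 3.1.** Let $k\le K\le n/2$ be integers.

1. Compute the empirical coefficients $y_1,\dots,y_K$ of the image, and set $\lambda=\sqrt{k/K}$.
2. Return
$$\hat m=n^{-1/2}\Big(\sum_{u\le k}y_u\varphi_u+\lambda\sum_{k<u\le K}y_u\varphi_u\Big).$$

*Proof of Theorem 2.1(ii).* Let $w_u=1$ for $u\le k$ and $w_u=\lambda^2$ for $k<u\le K$. Then $\sum w_u^2\le\sum w_u\le2k$. By (3.1),
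$$\sup_{\mathcal W}E\|\hat m-m\|^2\le C(k/n+k^{-2\gamma}).\tag{3.3}$$
Take $k=\lceil n^{1/(2\gamma+1)}\rceil$ and $K=\lceil\rho_n^{-1/\gamma}\rceil$. The risk is then at most $Cr_n^2$. Moreover $K=o(n)$ and $\lambda^2\rho_n^2\asymp\sqrt k/n$.

We have $T=n^{-1}\sum w_u(y_{1u}-y_{2u})^2$. With $\mu=\sum w_u\tilde\Delta_u^2$,
$$ET=\frac2n\sum w_u+\mu,\qquad \operatorname{Var}T\le C\Big(\frac k{n^2}+\frac\mu n\Big).$$
Under the null, $\mu=0$. If $\|\Delta\|\ge M\rho_n$ and $M\ge C$, then (3.2) gives
$$\mu\ge\lambda^2\|\Delta\|^2/4\ge cM^2\sqrt k/n.\tag{3.4}$$
Take $q=(2\sum w_u+M\sqrt k)/n$. Chebyshev's inequality bounds both errors by $CM^{-2}$. ∎

This rate needs neither normality nor knowledge of the variance functions. Write $T=\mathbf D^TH\mathbf D$, where $D_j=Y_{1j}-Y_{2j}$ and $H_{jj'}=n^{-2}\sum_uw_u\varphi_u(\mathbf X_j)\varphi_u(\mathbf X_{j'})$.

**Proposition 3.1.** *In model (2.1), assume only that $\sigma_i\le\bar\sigma$, and let $C$ also depend on $\bar\sigma$. The smoother just defined has risk at most $Cr_n^2$ on $\mathcal W$. For $M\ge C$ and large $n$, the test that rejects when*
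$$T>\sum_jH_{jj}D_j^2+M\sqrt k/n$$
*has both error probabilities at most $CM^{-2}$ over $\mathcal W$ at separation $M\rho_n$.*

*Proof.* Since $\operatorname{Var}y_{iu}\le\bar\sigma^2$, (3.3) remains valid. Let $H^\circ$ be $H$ with its diagonal set to zero, and regard $\Delta$ as a vector of grid values. Then
$$E\,\mathbf D^TH^\circ\mathbf D=\mu-\sum_jH_{jj}\Delta_j^2 .$$
We have $H_{jj}\le4k/n^2$. Under the alternative, (3.2), (3.4) and $K=o(n)$ therefore show that the last sum is at most $\mu/2$.

The nonzero eigenvalues of $H$ are $w_u/n$. Hence $|H^\circ\Delta|^2\le3\mu/n$ and $\|H^\circ\|_F^2\le2k/n^2$. It follows that $\operatorname{Var}(\mathbf D^TH^\circ\mathbf D)\le C(k/n^2+\mu/n)$, and Chebyshev's inequality applies as before. ∎

### 3.2. A randomized denoiser that reaches the testing rate

The second example spends extra risk on a term that cancels the low-frequency fluctuation of $T$. The cancellation works unless the two images draw the same random label.

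**Algorithm 3.2.** Fix an integer $\ell\ge2$. Put $k=\lceil(n/\ell)^{1/(2\gamma+1)}\rceil$, $K=\lceil n^{2/(4\gamma+1)}\rceil$ and $\lambda^2=k/K$.

1. Fix vertices $v_1,\dots,v_\ell$ of a regular simplex, with $|v_i|^2=\ell-1$ and $\langle v_i,v_j\rangle=-1$ for $i\ne j$.
2. Let $\Phi(z)\in\mathcal L^2(\mathbb R^k)$ be a normalized Gaussian bump centred at $z$, with width chosen so that $\langle\Phi(z),\Phi(z')\rangle=\exp\{-|z-z'|^2/(2k)\}$.
3. Draw $I$ uniformly from $\{1,\dots,\ell\}$ and form
$$\{(1-\lambda^2)ek/n\}^{1/2}\ v_I\otimes\Phi(y_1,\dots,y_k).$$
4. Map this vector by a fixed linear isometry into the closed span of $\{\varphi_u:u>K\}$, and add it to the output of Algorithm 3.1.

*Proof of Theorem 2.1(iii).* The added term has squared norm at most $ek\ell/n$. By (3.3), the risk is at most $C_1\ell^{2\gamma/(2\gamma+1)}r_n^2$ for a constant $C_1$. The denoiser is therefore $A$-minimax if $\ell=\lfloor(A/C_1)^{1+1/(2\gamma)}\rfloor$.

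Define
$$x=\frac1{2k}\sum_{u\le k}(y_{1u}-y_{2u})^2,\qquad \Sigma=\sum_{u\le K}(y_{1u}-y_{2u})^2,\qquad h(x)=x+e^{1-x}-2 .$$
Taylor's theorem gives $0\le h(x)\le e(x-1)^2/2$ for $x\ge0$. When the labels differ, the added terms contribute $2(1-\lambda^2)ek(\ell-1+e^{-x})$ to $nT$. With $c_*=2k(1-\lambda^2)\{2+e(\ell-1)\}$, this yields
$$\frac{nT-c_*}{\lambda^2}=\Sigma+2K(1-\lambda^2)h(x).\tag{3.5}$$
When the labels agree, the left side is at most the right side. We reject when the left side exceeds $2K+5\sqrt{\ell K}$.

The variable $\Sigma$ has mean $2K+\mu$ and variance $8K+8\mu$, where now $\mu=n\sum_{u\le K}\tilde\Delta_u^2$. Under the null, $kx$ is $\chi^2_k$, so the last term of (3.5) has mean at most $2eK/k=o(\sqrt K)$. The level is thus at most
$$P(\Sigma>2K+4\sqrt{\ell K})+o(1)\le1/(2\ell)+o(1).$$
If $\|\Delta\|\ge C\ell^{1/4}t_n$, then $\mu\ge10\sqrt{\ell K}$ by (3.2). Since $h\ge0$, the probability of acceptance is at most $1/\ell+(8K+8\mu)/(\mu/2)^2$. Both errors are at most $2/\ell$ for large $n$. ∎

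**Remark 3.1.** The use of one rule for both images is essential in Theorem 2.1(i). Take $\ell=2$, and always give label $i$ to image $i$. Then (3.5) holds surely, so two different rate-optimal denoisers give a consistent test at every separation $\rho\gg t_n$.

### 3.3. An adaptive denoiser

The last example starts from block thresholding, in the spirit of Cai (1999). It retains a copy of the residual, scaled by an estimate of the complexity of the image.

**Algorithm 3.3.** Put $k=\lceil n^{1/(3\gamma+1)}\rceil$. Let $K=2^L-1$ be the largest number of this form not exceeding $k^{3/2}$.

1. Split $y=(y_1,\dots,y_K)$ into consecutive blocks $y_{[j]}$ of sizes $n_j=2^j$, for $0\le j<L$.
2. Let $\Pi$ project each block onto the centred ball of radius $2\sqrt{n_j}$. Put $G=y-\Pi(y)$ and $R=(k+|\Pi(G)|^2)^{1/2}$.
3. Return the function whose first $2K+1$ coefficients are $n^{-1/2}\Psi(y)$ and whose other coefficients vanish, where
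$$\Psi(y)=\big(G,\ R,\ R\,\Pi(y)/\sqrt K\big).$$

*Proof of Theorem 2.2(ii).* The maps $\Pi$, $G$ and $R$ are 1-Lipschitz in $y$. Also $|\Pi|\le2\sqrt K$ and $\sqrt k\le R\le\sqrt{5K}$, so $\Psi$ is 7-Lipschitz. We use the Gaussian Poincaré inequality: a real 1-Lipschitz function of a standard normal vector has variance at most one.

*Risk.* Write $y=\vartheta+\zeta$ with $\zeta$ standard normal. Let $z_j=(|\zeta_{[j]}|-2\sqrt{n_j})_+$, so that $Ez_j^2\le1$. We have
$$|G_{[j]}|\le|\vartheta_{[j]}|+z_j,\qquad |G_{[j]}-\vartheta_{[j]}|\le|\zeta_{[j]}|+2\sqrt{n_j}.$$
Consequently
$$E|G-\vartheta|^2+ER^2\le C\Big(k+\sum_j|\vartheta_{[j]}|^2\wedge n_j\Big)\le Ck+C\min_{h\ge1}\Big(h+\sum_{h<u\le K}\vartheta_u^2\Big).$$
The last two components of $\Psi$ have total squared norm at most $5R^2$. Since $k/n\asymp K^{-2\gamma}\asymp\tilde\rho_n^2$, (2.5) follows from (3.1).

*Variance.* Put $\bar R=ER$ and $V=E|\Psi-E\Psi|^2$. If $|\vartheta_{[j]}|\ge6\sqrt{n_j}$, then $|\Pi(G)_{[j]}|^2=4n_j$ with probability at least $3/4$, while $G_{[j]}$ has total variance at most $n_j$. Otherwise $|G_{[j]}|\le3|\Pi(G)_{[j]}|+z_j$. Summing over blocks gives
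$$V\le C\,ER^2\le C\bar R^2 .$$

*Separation of the means.* Attach a subscript $i$ to the quantities for image $i$, and number the images so that $V_1\le V_2$. Put $\delta=|E\Psi_1-E\Psi_2|$, and let $\pi_i$ be the mean of $\Pi(y)$ for image $i$.

The first two components of $\Psi$ give $|\vartheta_1-\vartheta_2|\le\delta+|\pi_1-\pi_2|$ and $|\bar R_1-\bar R_2|\le\delta$. The mean of the third is within $2$ of $\bar R_i\pi_i/\sqrt K$, because $\operatorname{Var}R_i\le1$. Hence $\bar R_1|\pi_1-\pi_2|/\sqrt K\le3\delta+4$, and
$$\bar R_1|\vartheta_1-\vartheta_2|/\sqrt K\le6\delta+4 .$$
If $\|\Delta\|\ge M\tilde\rho_n$ and $M\ge C$, then $|\vartheta_1-\vartheta_2|\ge M\sqrt k/3$ by (3.2). Since $K\le k^{3/2}$ and $\bar R_1\ge\sqrt k$, we obtain $\delta\ge cM\bar R_1^{1/2}$. Therefore
$$(V_1+V_2+\delta^2)^{1/2}-(2V_1)^{1/2}\ge\frac{\delta^2}{\delta+C\bar R_1}\ge3c_1M\tag{3.6}$$
for a constant $c_1>0$.

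*The test.* The variable $\sqrt{nT}$ is a 10-Lipschitz function of the noise, with second moment $V_1+V_2+\delta^2$. It thus lies within $c_1M$ of $(V_1+V_2+\delta^2)^{1/2}$, except with probability $CM^{-2}$. Take $q(m)=\{\sqrt{2V(m)}+c_1M\}^2/n$. Then (2.3) follows from $\delta=0$, and (2.4) follows from (3.6). ∎

## 4. Closing remarks

In our setting, no common rate-optimal denoiser makes the distance between fitted images a consistent test down to the minimax testing rate. Nonlinear and randomized rules cannot improve the consistency rate $\rho_n$ of a linear smoother with two bandwidths. The gaps between the exponents are small, and the results are asymptotic. They support tuning the displayed image and the test statistic separately. Algorithms 3.2 and 3.3 show that the bounds are sharp and are not meant for data analysis.

Two questions remain open. We do not know whether the factor $\log^3(2A)$ can be removed. We also have no general lower bound for critical values computed from the pooled images, such as those of the wild bootstrap, beyond the case in Remark 2.1.

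## Appendix. Proofs of the lower bounds

Constants $C$ in Sections A.1–A.3 are absolute. We write $I(\cdot\,;\cdot)$ for mutual information, $\mathrm{KL}$ for relative entropy, and $\|\cdot\|_r$ for the $r$th moment norm.

### A.1. Contraction of information

The first lemma is a standard strong data processing inequality (Ahlswede and Gács, 1976), proved here for completeness. Hadar et al. (2019) use such inequalities to bound the communication needed to detect a weak correlation, and we follow that idea.

**Lemma A.1.** *Let $\omega$ be uniform on $\{-1,1\}^K$, and let $x=a\omega+\zeta$, where $0<a\le1$ and $\zeta$ is an independent standard normal vector.*

i. *If $U-\omega-x$ is a Markov chain, then $I(U;x)\le4a^2I(U;\omega)$.*

ii. *If $U-x-\omega$ is a Markov chain, then $I(U;\omega)\le4a^2I(U;x)$.*

*Proof.* First let $K=1$. It suffices to show that each channel contracts relative entropy from the given input law by the factor $4a^2$.

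For (i), give $\omega$ a law with mean $\mu$. By Pinsker's inequality its relative entropy is at least $\mu^2/2$. The output has relative density $1+\mu\tanh(ax)$. Its relative entropy is at most its $\chi^2$-divergence, which is $\mu^2E\tanh^2(ax)\le2a^2\mu^2$.

For (ii), give $x$ a law $P'$ in place of $P$. Then $\omega$ has mean $\mu=E_{P'}\tanh(ax)$ and relative entropy at most $\mu^2$. By symmetry,
$$E_Pe^{t\tanh(ax)}\le E_P\cosh(tax)\le e^{t^2a^2}.$$
The variational inequality for entropy gives $t\mu\le\mathrm{KL}(P'\|P)+t^2a^2$ for all $t$. Hence $\mu^2\le4a^2\,\mathrm{KL}(P'\|P)$.

For general $K$, the pairs $(\omega_j,x_j)$ are independent, so in case (i)
$$I(U;x)=\sum_jI(U,x_{<j};x_j)\le\sum_jI(U,\omega_{<j};x_j)\le4a^2\sum_jI(U,\omega_{<j};\omega_j)=4a^2I(U;\omega).$$
Case (ii) follows by exchanging $x$ and $\omega$. ∎

### A.2. Fluctuation of inner products

The next lemma is the main step. It shows that if a bounded vector responds to Gaussian noise, its inner product with an independent copy cannot be predicted accurately from short descriptions of the two. Chakrabarti and Regev (2012) proved an anti-concentration result for inner products of the Gaussian vectors themselves. Here the vector is an arbitrary random function of the noise. Conditioning on noisy observations of it is the localization device of Eldan (2020), in the form given by El Alaoui and Montanari (2022).

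**Lemma A.2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $B\ge3$, $k\ge k_0(B)$ and $p\ge k$, and identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^p$. Let $(\xi,Z,J)$ be jointly distributed, where $\xi\sim N(0,I_k)$, $Z\in\mathbb R^p$, and $J$ takes at most $k^2$ values. Suppose that*
$$|Z|^2\le Bk,\qquad E\langle Z,\xi\rangle\ge k/4 .$$
*Then, for an independent copy $(Z',J')$ and every function $g$,*
$$P\Big\{|\langle Z,Z'\rangle-g(J,J')|>\frac{c_0\sqrt k}{\log^2B}\Big\}>\frac{c_0}{B\log^3B}.$$

*Proof.* Put
$$b=\sqrt{Bk},\qquad s=\frac{c_0\sqrt k}{\log^2B},\qquad \delta=\frac{c_0}{B\log^3B},\qquad r=\log\frac1{4\delta},$$
with $c_0$ small enough that $r\ge2$. Suppose that the probability in the statement is at most $\delta$.

*Step 1: gradual observation of $Z$.* Let $L=\lceil\log_2(C_0B)\rceil$, where $C_0$ is a large absolute constant, and put $\tau_j=2^{j-L}k$ for $0\le j\le L$. Take $k$ so large that $\tau_0\ge\max(r,2\log k)$. Let $G_j$ be independent standard normal vectors in $\mathbb R^p$, independent of $(\xi,Z,J)$. For $0\le j<L$, define
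$$O_j=\sqrt{\tau_j}\,Z/b+G_j,\qquad \mathcal F_j=\sigma(J,O_0,\dots,O_j),\qquad W_j=E(\xi\mid\mathcal F_j).$$
Set $W_L=\xi$. We claim that
$$\big\|\,|W_j|\,\big\|_{2r}\le C\sqrt{\tau_j},\qquad 0\le j\le L,\tag{A.1}$$
where $C$ does not depend on $C_0$ or $c_0$.

For $j=L$ this is a Gaussian moment bound. For $j<L$, write $O=(O_0,\dots,O_j)$, and let $\mathbf e(J,O)\in\mathbb R^k$ be a measurable unit vector in the direction of $W_j$. Jensen's inequality gives
$$Ee^{|W_j|^2/8}\le Ee^{\langle\xi,\mathbf e(J,O)\rangle^2/8}\le\sum_iEe^{\langle\xi,\mathbf e(i,O)\rangle^2/8},$$
where $i$ runs over the values of $J$.

Let $P^\circ$ be the law under which $O$ is standard normal and independent of $(\xi,Z,J)$. The likelihood ratio of the true law to $P^\circ$ has second moment
$$E\exp\{(\tau_0+\dots+\tau_j)|Z|^2/b^2\}\le e^{2\tau_j}.$$
Under $P^\circ$, each $\langle\xi,\mathbf e(i,O)\rangle$ is standard normal. The Cauchy–Schwarz inequality now gives
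$$Ee^{|W_j|^2/8}\le2^{1/4}k^2e^{\tau_j}\le2e^{2\tau_j}.$$
Thus $P(|W_j|^2>16\tau_j+8t)\le2e^{-t}$. Since $r\le\tau_j$, (A.1) follows.

*Step 2: resampling at a suitable stage.* By (A.1), $E\langle Z,W_0\rangle\le Cb\sqrt{\tau_0}\le k/8$ when $C_0$ is large. Hence some $j<L$ satisfies
$$E\langle Z,W_{j+1}-W_j\rangle\ge k/(8L).$$
Given $\mathcal F_j$, draw $Z^*$ from the conditional law of $Z$, independently of everything else. Put $V=Z-Z^*$ and $W=W_{j+1}$. Then
$$E\langle Z^*,W\rangle=E\langle E(Z\mid\mathcal F_j),W_j\rangle=E\langle Z,W_j\rangle,$$
so $E\langle V,W\rangle\ge k/(8L)$.

Take an independent copy of the whole construction, and put $\kappa=\langle V,V'\rangle$ and $\tilde\kappa=\langle W,W'\rangle$. Since $W\in\mathbb R^k$,
$$E\kappa\tilde\kappa=\|E\,VW^T\|_F^2\ge\frac{(E\langle V,W\rangle)^2}{k}\ge\frac k{64L^2}.\tag{A.2}$$

*Step 3: moments.* The triple $(Z^*,J,O_j)$ has the same law as $(Z,J,O_j)$. Thus $G^*=O_j-\sqrt{\tau_j}Z^*/b$ is standard normal, and
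$$V=b(G^*-G_j)/\sqrt{\tau_j}.$$
Conditioning on $V'$, and using the triangle inequality and $|V'|\le2b$, we get $\|\kappa\|_{2r}\le Cb^2\sqrt{r/\tau_j}$.

The vector $W$ is a conditional expectation of $\xi$. Conditioning on $W'$, Jensen's inequality and (A.1) give $\|\tilde\kappa\|_{2r}\le C\sqrt{r\tau_j}$ and $E\tilde\kappa^2\le k$. Therefore
$$\|\kappa\tilde\kappa\|_r\le CrBk,\qquad E|\tilde\kappa|\le\sqrt k.\tag{A.3}$$

*Step 4: contradiction.* Expand
$$\kappa=\langle Z,Z'\rangle-\langle Z^*,Z'\rangle-\langle Z,Z^{*\prime}\rangle+\langle Z^*,Z^{*\prime}\rangle .$$
Each inner product lies within $s$ of the same number $g(J,J')$, except with probability $\delta$. Hence $P(|\kappa|>4s)\le4\delta$. By (A.2), (A.3) and Hölder's inequality,
$$\frac k{64L^2}\le4s\sqrt k+CrBk(4\delta)^{1-1/r}\le Cc_0\{1+\log(1/c_0)\}\frac k{\log^2B}.$$
Here we used $(4\delta)^{1-1/r}=4e\delta$ and $r\le\{4+\log(1/c_0)\}\log B$. Since $L\le C\log B$, this is impossible for a sufficiently small absolute $c_0$. ∎

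### A.3. A general lower bound

For $B\ge1$, put
$$\alpha_B=\frac{c_0}{3400\,B\log^3(100B)} .$$

**Proposition A.1.** *For each $B\ge1$ there are $c_B\in(0,1]$ and $k_1(B)$ with the following property. Let $k\ge k_1(B)$, $k\le K\le k^{3/2}$, $k+K\le n/2$ and $a^2=c_B/\sqrt k$. Suppose that $\mathcal W$ contains all the surfaces*
$$m_{\theta,\omega}=n^{-1/2}\Big(\sum_{u\le k}\theta_u\varphi_u+a\sum_{u\le K}\omega_u\varphi_{k+u}\Big),\qquad |\theta|\le40\sqrt{Bk},\quad\omega\in\{-1,1\}^K.\tag{A.4}$$
*If a denoiser has risk at most $Bk/n$ at each of them, it is not $(a\sqrt{K/n},\alpha_B)$-separating.*

The proof compares correlated with independent inputs, as in the hashing lower bounds of O'Donnell et al. (2014). That an inner product can be approximated from a short message is familiar from communication complexity (Kremer et al., 1999).

*Proof.* Suppose that the denoiser is separating, with function $q$. Identify $\mathcal L^2(S)$ with $\ell^2$ through the basis, and write $|\cdot|$ for its norm. Put
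$$\alpha=\alpha_B,\qquad R=\sqrt{Bk},\qquad b=10R,\qquad s=\frac{c_0\sqrt k}{3\log^2(100B)}.$$
For an image with surface $m_{\theta,\omega}$, let $D=\sqrt n\,\hat m-\theta$. Since $a^2K\le k\le R^2$,
$$E_{\theta,\omega}|D|^2\le4R^2,\qquad P_{\theta,\omega}(|D|\le3R)\ge\tfrac12.\tag{A.5}$$
From now on $\omega$ is uniform. Let $\xi=(y_u-\theta_u)_{u\le k}$ and $x=(y_{k+u})_{u\le K}$. Then $\xi$ is standard normal and is the score for $\theta$. The vector $x$ is as in Lemma A.1 and is sufficient for $\omega$.

*Step 1: the denoiser responds to the noise.* We use a truncated variant of the van Trees argument (Gill and Levit, 1995). Choose a continuously differentiable $\chi$ with $\chi(t)=t$ on $[0,9R]$, $0\le\chi'\le1$ and $\chi\le b$. Let $\psi(z)=\chi(|z|)z/|z|$, with $\psi(0)=0$. The derivative of $\psi$ is continuous, bounded and positive semidefinite, and it is the identity for $|z|\le9R$.

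Let $f(\theta)\in\mathbb R^k$ consist of the first $k$ coordinates of $E_\theta\psi(D)$. Dominated convergence shows that $f$ is continuously differentiable, and by (A.5),
$$\operatorname{div}f(\theta)=E_\theta\langle\psi(D),\xi\rangle-E_\theta\sum_{u\le k}\psi'(D)_{uu}\le E_\theta\langle\psi(D),\xi\rangle-k/2 .$$
Since $|f|\le b$, the divergence theorem shows that the average of $\operatorname{div}f$ over the ball $|\theta|\le4b$ is at least $-k/4$. We may therefore fix a $\theta$ in this ball with
$$E\langle\psi(D),\xi\rangle\ge k/4.\tag{A.6}$$

*Step 2: truncation and rounding.* Both images have this $\theta$, and primes refer to the second image, so $nT=|D-D'|^2$. Let $P_0$ be the law with $\omega'=\omega$, and $P_1$ the law with $\omega'$ independent of $\omega$. Write $q_\omega=nq(m_{\theta,\omega})$, which is nonnegative by (2.3).

Call $\omega$ and $\omega'$ *distant* if they differ in at least $K/4$ places. Their surfaces are then at least $a\sqrt{K/n}$ apart. By Hoeffding's inequality, a uniform sign vector fails to be distant from a given one with probability at most $e^{-K/8}$. This is at most $\alpha$ for large $k$.

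By (A.5), $nT\le36R^2$ has probability at least $5/9$ for every pair of sign vectors. By (2.4), two distant vectors therefore cannot both have $q_\omega>36R^2$. It follows that
$$P(q_\omega>36R^2)\le\alpha .$$
If $q_\omega\le36R^2$, then (2.3) and (A.5) give
$$\tfrac12P(|D|>9R\mid\omega)\le P_0(|D-D'|>6R\mid\omega)\le\alpha .$$

Let $Z$ consist of the first $p$ coordinates of $\psi(D)$, where $p\ge k$ is so large that $P(|\psi(D)-Z|^2>s/4)\le\alpha$. Round $q_\omega\wedge b^2$ and $|Z|^2$ down to multiples of $s$, and call the results $\bar q$ and $\bar z$. The label $J=(\bar q,\bar z)$ takes at most $(1+b^2/s)^2$ values, which is at most $k^2$ for large $k$. Put
$$H=\bar z+\bar z'-2\langle Z,Z'\rangle .$$

Under either $P_0$ or $P_1$, outside an event of probability $8\alpha$, both images satisfy $q_\omega\le36R^2$, $|D|\le9R$ and $|\psi(D)-Z|^2\le s/4$. In that case $H\le nT\le H+3s$, and $\bar q\le q_\omega<\bar q+s$ for each image. Conditions (2.3) and (2.4) now give
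$$P_0(H>\bar q+s)\le9\alpha,\qquad P_1(H<\bar q\wedge\bar q'-3s)\le10\alpha.\tag{A.7}$$

*Step 3: transfer from the null to the alternative.* Let $U=Z+\eta G$, where $G$ is an independent standard normal vector in $\mathbb R^p$ and $\eta=s\sqrt\alpha/b$. Put
$$\tilde H=\bar z+\bar z'-2\langle U,Z'\rangle .$$
By Chebyshev's inequality, $|\tilde H-H|\le2s$ except with probability $\alpha$, under either law.

We have $I(U;x)\le I(U;Z)\le b^2/(2\eta^2)$. Under $P_0$, both $(U,J)-\omega-x'-Z'$ and $U-x-\omega$ are Markov chains. Applying the two parts of Lemma A.1 in turn,
$$I(U,J;Z')\le4a^2I(U,J;\omega)\le4a^2\{2\log k+4a^2I(U;x)\}\le8a^2\log k+\frac{8a^4b^4}{\alpha s^2}.$$
The last term is $c_B^2$ times a number depending only on $B$. Choose $c_B$ so that this term is at most $\alpha^2$. For large $k$ the first term is also at most $\alpha^2$.

Under $P_1$, $(U,J)$ and $Z'$ are independent, with the same marginal laws as under $P_0$. By Pinsker's inequality, the two laws of $(U,J,Z')$ differ by at most $\alpha$ in total variation. Since $\tilde H-\bar q$ is a function of $(U,J,Z')$, (A.7) gives
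$$P_1(H>\bar q+5s)\le\alpha+P_1(\tilde H>\bar q+3s)\le2\alpha+P_0(\tilde H>\bar q+3s)\le12\alpha .$$
By symmetry, the same bound holds with $\bar q'$ in place of $\bar q$.

*Step 4: conclusion.* Combining these bounds with (A.7),
$$P_1(|H-\bar q\wedge\bar q'|>5s)\le34\alpha .$$
With $g(J,J')=(\bar z+\bar z'-\bar q\wedge\bar q')/2$, this implies
$$P_1\{|\langle Z,Z'\rangle-g(J,J')|>3s\}\le34\alpha .$$
Under $P_1$ the two triples $(\xi,Z,J)$ are independent and identically distributed. Moreover $|Z|^2\le100Bk$, and $E\langle Z,\xi\rangle\ge k/4$ by (A.6). Lemma A.2, applied with $100B$ in place of $B$, says that this probability exceeds $34\alpha$. This is a contradiction. ∎

### A.4. Choice of the parameters

The surfaces (A.4) belong to $\mathcal W$ whenever
$$\frac{1600Bk^{2\gamma+1}}n\le\frac{Q^2}2,\qquad \frac{4^\gamma K^{2\gamma+1}}{n\sqrt k}\le\frac{Q^2}2.\tag{A.8}$$

*Proof of Theorem 2.1(i).* Take
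$$B=C_2A^{1+1/(2\gamma)},\qquad k=\lceil Anr_n^2/B\rceil,\qquad K=\lfloor c_2(n\sqrt k)^{1/(2\gamma+1)}\rfloor .$$
For large $n$ we have $Bk^{2\gamma+1}/n\le2C_2^{-2\gamma}$. Thus (A.8) holds if $C_2$ is large and $c_2$ is small, depending only on $(\gamma,Q)$.

For fixed $A$, we have $k\asymp n^{1/(2\gamma+1)}$ and $K\asymp k^{1+1/(4\gamma+2)}$. The size conditions of Proposition A.1 therefore hold for large $n$. An $A$-minimax denoiser has risk at most $Ar_n^2\le Bk/n$. Finally,
$$\frac{a^2K}n\asymp(n\sqrt k)^{-2\gamma/(2\gamma+1)}\asymp\rho_n^2,$$
with constants depending on $A$, and $\alpha_B\ge cA^{-1-1/(2\gamma)}/\log^3(2A)$. Proposition A.1 gives the claim. ∎

*Proof of Theorem 2.2(i).* Take $k=\lfloor c_3n^{1/(3\gamma+1)}\rfloor$ and $K=\lfloor k^{3/2}\rfloor$, with $c_3$ small enough for the second condition of (A.8). Put $h=k$ in (2.5) and use $a^2K\le k$. At the surfaces (A.4), the right side of (2.5) is then at most
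$$2Ak/n+A\tilde\rho_n^2\le Bk/n,\qquad B=C_3A,$$
for a constant $C_3\ge1$.

The first condition of (A.8) holds for large $n$, because $k^{2\gamma+1}/n\to0$. Also $K=o(n)$. Finally, $a^2K/n\asymp k/n\asymp\tilde\rho_n^2$ for fixed $A$, and $\alpha_B\ge c/\{A\log^3(2A)\}$. Proposition A.1 gives the claim. ∎

## References

- Ahlswede R, Gács P. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability* 1976;4:925–939.
- Bickel PJ, Ritov Y. Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 2003;31:1033–1053.
- Bowman AW. Comparing nonparametric surfaces. *Statistical Modelling* 2006;6:279–299.
- Cai TT. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Annals of Statistics* 1999;27:898–924.
- Chakrabarti A, Regev O. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing* 2012;41:1299–1317.
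- Derumigny A, Schmidt-Hieber J. On lower bounds for the bias-variance trade-off. *Annals of Statistics* 2023;51:1510–1533.
- Dette H, Neumeyer N. Nonparametric analysis of covariance. *Annals of Statistics* 2001;29:1361–1400.
- El Alaoui A, Montanari A. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* 2022;68. arXiv:2109.00709.
- Eldan R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 2020;176:737–755.
- Gerber PR, Jiang T, Polyanskiy Y, Sun R. Density estimation using the perceptron. 2024. arXiv:2312.17701.
- Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1995;1:59–79.
- Goldstein L, Messer K. Optimal plug-in estimators for nonparametric functional estimation. *Annals of Statistics* 1992;20:1306–1328.
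- Hadar U, Liu J, Polyanskiy Y, Shayevitz O. Communication complexity of estimating correlations. *Proceedings of STOC* 2019. arXiv:1901.09100.
- Härdle W, Mammen E. Comparing nonparametric versus parametric regression fits. *Annals of Statistics* 1993;21:1926–1947.
- Hurvich CM, Simonoff JS, Tsai C. Smoothing parameter selection in nonparametric regression using an improved Akaike information criterion. *Journal of the Royal Statistical Society, Series B* 1998;60:271–293.
- Ingster YI, Suslina IA. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer; New York: 2003.
- Kremer I, Nisan N, Ron D. On randomized one-round communication complexity. *Computational Complexity* 1999;8:21–49.
- O'Donnell R, Wu Y, Zhou Y. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Transactions on Computation Theory* 2014;6(1).
- Tsybakov AB. *Introduction to Nonparametric Estimation*. Springer; New York: 2009.
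- Wang XF, Ye D. On nonparametric comparison of images and regression surfaces. *Journal of Statistical Planning and Inference* 2010;140:2875–2884.
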